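# Exact Stability Constants for the Co-Regularization of Transferability and Discriminability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Ren, Xu and Liu combined two nuclear-norm criteria into one objective for unsupervised domain adaptation. Their co-regularization theorem gives its minimum value. For weights $0<\lambda\le 1+\sqrt2$, this value can be attained with aligned domains and orthogonal classes. The theorem says nothing about features that only come close to the minimum. We strengthen it by remainder terms with the best possible constants. For every weight $\lambda>0$, every number of classes and every feature dimension, we determine the largest constants with which the excess objective dominates the distance, and the squared distance, to the set of minimizers. The inequalities hold on the whole feasible set. For each $\lambda<1+\sqrt2$, both constants are bounded away from zero uniformly in the dimension, the number of classes and the sample size. The main step is a sharp stability form of the triangle inequality for the nuclear norm of a block matrix, in which the regular simplex is extremal. As consequences, we find the most stable weights and the exact size of Lipschitz task loss that the balanced geometry can tolerate.

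## 1 Introduction

In unsupervised domain adaptation (UDA), a representation is asked to do two things. It should place source and target samples of the same class together (*transferability*), and it should keep different classes apart (*discriminability*). Experiments show that the first goal can be reached at the expense of the second [1].

Luo, Ren, Xu and Liu [2] described both goals by relations between subspaces and measured them by nuclear norms. Their main theorem bounds the weighted objective from below and locates a change of behavior at the weight $\lambda=1+\sqrt2$. Below this weight, both abilities can be maximal at the same time.

That conclusion concerns exact minimizers. Training stops at a positive excess, and the objective is minimized together with a task loss. This raises three problems. **1)** Does a small excess force the features to be near the desired geometry? **2)** What is the exact relation between excess and distance, and does it deteriorate with the dimension or the number of classes? **3)** Which weight in $(0,1+\sqrt2)$ makes the geometry most stable?

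We solve all three problems in the setting of [2].

- We prove a sharp inequality that bounds the distance of a block matrix from orthogonal blocks by its nuclear-norm defects (Theorem 2).
- We add linear and quadratic remainder terms to the co-regularization theorem and determine their optimal constants for all weights $\lambda>0$, class numbers and dimensions (Theorem 3).
- We derive a guarantee for approximate minimizers, the exact tolerance to a task loss, and the weights that maximize the two constants.

Section 2 discusses earlier work, and Section 3 states the results. Section 4 applies them to the learning model, Section 5 tabulates the constants, and Section 6 concludes.

## 2 Related Works

**Nuclear-Norm Criteria.** Qiu and Sapiro [3] proposed minimizing the sum of the class nuclear norms minus the nuclear norm of all the data. This quantity vanishes for orthogonal classes. Lezama et al. [4] used it as a loss for deep networks. Luo, Ren and Chen [5] added a criterion for domain alignment and obtained the threshold $1+\sqrt2$. The version that we improve is [2, Theorem 3]. These results give optimal values and conditions for equality, without remainder terms.

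**Error Bounds.** Linear growth away from the solution set is the weak sharp minimum property of Burke and Ferris [6]. For the related objective of maximal coding rate reduction, Wang et al. [7] described the local and global optimizers. Wang, Chen, Liu and Jiang [8] recently proved an error bound for that objective, which implies quadratic growth. Their objective is smooth, and their bound holds in a neighborhood of the optimizers.

**Rounding to Projections.** The closest mathematical results say that almost idempotent positive operators with sum $I$ are close to mutually orthogonal projections. They are due to Kempe and Vidick [9], Ji et al. [10] and de la Salle [11]. In [11], the defect $\varphi(I-\sum_iH_i^2)$ controls $\varphi(\sum_i|H_i-P_i|^2)$ with constant 9, for any normal state $\varphi$. Our defect and distance are different, and our operators need not sum to $I$. We borrow the rounding scheme of [10], [11] for one auxiliary estimate, Lemma 2(ii).

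**Remaining Difficulties.** The objective of [2] is neither convex nor smooth. For three or more classes the class covariances need not commute, and the extremal configurations turn out to be noncommuting. In addition, both domains must be rounded to the same subspaces. To our knowledge, no stability estimate for this objective has been published.

## 3 Theoretical Analysis

There are $k\ge2$ classes, and features lie in $\mathbb R^d$ with $d\ge1$. The columns of $Z_i^s$ and $Z_i^t$ are the source and target features of class $i$. Put $Z_i=[Z_i^s,Z_i^t]$ and $Z=[Z_1,\dots,Z_k]$. Let $Z^s$ and $Z^t$ collect all source and all target columns. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ for the nuclear, Frobenius and spectral norms. A *contraction* is a matrix of spectral norm at most 1.

Fix $\alpha>0$, and call $Z$ *feasible* if $\|Z^s\|_\sigma\le\alpha$ and $\|Z^t\|_\sigma\le\alpha$. Following the low-dimensional embedding assumption of [2], each $Z_i^s$ and $Z_i^t$ has at least $d$ columns. Smaller blocks can be padded with zero columns, which does not change the objective. Our inequalities then hold for the padded matrix. **All proofs are in the appendices.**

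### 3.1 Geometric Views and Definitions

The criteria of [2] are
$$
\mathcal L_{\rm TB}=\sum_{i}\big(\|Z_i^s\|_*+\|Z_i^t\|_*-\|Z_i\|_*\big),\qquad
\mathcal L_{\rm DB}=\sum_{i}\|Z_i\|_*-\|Z\|_* .
$$
They are combined into $\mathcal L_{\rm GO}=\lambda_{\rm DB}\tilde{\mathcal L}_{\rm GO}$, where $\lambda_{\rm DB}>0$ and $\tilde{\mathcal L}_{\rm GO}=\mathcal L_{\rm DB}-\lambda\mathcal L_{\rm TB}$. We take $0<\lambda<\infty$ and put
$$\theta=(\sqrt2-1)\lambda ,$$
so that $\lambda=1+\sqrt2$ corresponds to $\theta=1$. The known bound reads as follows.

**Theorem 1** ([2, Theorem 3]). *Every feasible $Z$ satisfies $\tilde{\mathcal L}_{\rm GO}(Z)\ge \mathcal L^*_\lambda$, where*
$$
\mathcal L^*_\lambda=\begin{cases}-\sqrt2\,\theta\alpha d,&\theta\le1,\\[2pt] \sqrt2\,\big[(1-\theta)\sqrt k-1\big]\alpha d,&\theta>1.\end{cases}
$$

We call $G(Z)=\tilde{\mathcal L}_{\rm GO}(Z)-\mathcal L^*_\lambda$ the *excess*. It will be compared with the distance to the following sets.

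**Definition 1.** A *resolution* is a family $H=(H_1,\dots,H_k)$ of positive semidefinite $d\times d$ matrices with sum $I$. It is *orthogonal* if the $H_i$ are projections onto mutually orthogonal, possibly zero, subspaces. Let
$$
\mathcal M(H)=\{Y:\ Y_i^s(Y_i^s)^\top=Y_i^t(Y_i^t)^\top=\alpha^2H_i\ \text{ for all } i\}.
$$
The set $\mathcal M_\lambda$ is

- the union of $\mathcal M(H)$ over all orthogonal resolutions, if $\theta<1$;
- the union of $\mathcal M(H)$ over all resolutions, if $\theta=1$;
- $\mathcal M(I/k,\dots,I/k)$, if $\theta>1$.

We put $\operatorname{dist}(Z)=\min_{Y\in\mathcal M_\lambda}\|Z-Y\|_F$.

For $\theta<1$, every point of $\mathcal M_\lambda$ has maximum transferability and maximum discriminability in the sense of [2]. That is, each class spans the same subspace in both domains, and different classes span orthogonal subspaces.

**Definition 2.** The *stability constants* $\kappa_1$ and $\kappa_2$ are the largest numbers such that every feasible $Z$ satisfies
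$$
G(Z)\ge\kappa_1\operatorname{dist}(Z)\qquad\text{and}\qquad G(Z)\ge\frac{\kappa_2}{\alpha}\operatorname{dist}(Z)^2 .
$$

Theorem 1 amounts to $\kappa_1,\kappa_2\ge0$. We will compute both numbers.

### 3.2 Motivation: Three Sources of Error

The constants do not depend on $\alpha$, so let $\alpha=1$ in this subsection and the next. For a contraction $X=[X_1,\dots,X_k]$ with $d$ rows, define
$$
D(X)=\sum_i\|X_i\|_*-\|X\|_*,\qquad E(X)=d-\|X\|_* .
$$
Both are nonnegative. The first measures overlap between classes, and the second measures how far the singular values fall below 1. For two matrices with the same number of rows, define the mismatch
$$
J(A,A')=\sqrt2\,\|[A,A']\|_*-\|A\|_*-\|A'\|_* .
$$

If $Z$ is feasible, then $X=Z/\sqrt2$ is a contraction. Put $D=D(X)$, $E=E(X)$ and $J=\sum_iJ(Z_i^s,Z_i^t)$. Then $\mathcal L_{\rm DB}=\sqrt2D$ and $\mathcal L_{\rm TB}=(2-\sqrt2)(d+D-E)-J$. Hence
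$$
\tilde{\mathcal L}_{\rm GO}=-\sqrt2\,\theta d+\lambda J+\sqrt2(1-\theta)D+\sqrt2\,\theta E. \tag{1}
$$
The task is to find how much distance each of $J$, $D$ and $E$ can account for.

For $D$, the worst case is the following configuration. From now on,
$$j=\min\{k,\ d+1\}.$$
Let $V^\triangle$ be a $d\times(d+1)$ matrix with orthonormal rows whose kernel is spanned by the unit vector $j^{-1/2}(1,\dots,1,0,\dots,0)^\top$. Its first $j$ columns are the vertices of a regular simplex. Assign them to classes $1,\dots,j$, and assign the other columns to class 1. Its overlap and its distance from orthogonal classes turn out to be
$$
a_j=\sqrt{j(j-1)}-(j-1)\qquad\text{and}\qquad \ell_j=\sqrt{2-2/\sqrt j}.
$$
We define
$$
B_j=\frac{a_j}{\ell_j},\qquad C_j=\frac{a_j}{\ell_j^2}.
$$
As $j$ grows, $B_j$ decreases to $1/\sqrt8$ and $C_j$ decreases to $1/4$.

### 3.3 Stability of the Learning Principles

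**Transferability.** The mismatch cannot grow when the same contraction is applied to both domains. This lets us round the two domains together.

**Lemma 1.** *For every contraction $K$, we have $0\le J(KA,KA')\le J(A,A')$.*

The lemma combines known facts. The mismatch is a matrix Jensen divergence. It is an integral of S-divergences [12], [13], and the S-divergence decreases under compression [14]. We include a proof for completeness.

**Discriminability.** For a contraction $X$, let
$$
N(X)=\max_P\sum_i\|P_iX_i\|_*,\qquad \Delta(X)^2=\|X\|_F^2+d-2N(X),
$$
where $P$ ranges over orthogonal resolutions. If every block has at least $d$ columns, then $\Delta(X)$ is the Frobenius distance from $X$ to the matrices $Y$ for which $(Y_iY_i^\top)_i$ is an orthogonal resolution. This follows from (8) in Appendix D.

**Theorem 2.** *Every contraction $X=[X_1,\dots,X_k]$ with $d$ rows satisfies*

**(i)** $\ \Delta(X)^2\le E(X)+D(X)/C_j$;

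**(ii)** $\ \Delta(X)\le\sqrt2\,E(X)+D(X)/B_j$.

*Both are equalities for $X=V^\triangle$, where $E=0$, $D=a_j$ and $\Delta=\ell_j$.*

Theorem 2 is a quantitative form of the inequality $D\ge0$ used in [3]. The proof removes one column at a time. It then restores orthonormal rows, leaves the remaining matrix unchanged, or removes one dimension as well. A suitable choice among these steps loses nothing in the constant.

### 3.4 Stability of Co-Regularization

We now state the main result.

**Theorem 3.** *Let $k\ge2$, $d\ge1$, $j=\min\{k,d+1\}$ and $\theta=(\sqrt2-1)\lambda$. Every feasible $Z$ satisfies*
$$
\tilde{\mathcal L}_{\rm GO}(Z)\ \ge\ \mathcal L_\lambda^*+\max\Big\{\kappa_1\operatorname{dist}(Z),\ \frac{\kappa_2}{\alpha}\operatorname{dist}(Z)^2\Big\},
$$
*and the best possible constants are as follows.*

**(i)** *(Balance) If $0<\lambda<1+\sqrt2$, then*
$$
\kappa_1=\min\Big\{\frac{\theta}{\sqrt2},\ (1-\theta)B_j\Big\},\qquad
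\kappa_2=\frac{\min\{\theta,\ (1-\theta)C_j\}}{\sqrt2}.
$$

**(ii)** *(Threshold) If $\lambda=1+\sqrt2$, then $\kappa_1=0$ and $\kappa_2=1/\sqrt2$.*

**(iii)** *(Transferability) If $\lambda>1+\sqrt2$, then $\kappa_1=0$ and $\kappa_2=(\theta-1)\sqrt{k/8}$.*

*In each case, $\mathcal M_\lambda$ is the set of minimizers.*

**Uniformity.** In case (i), for all $k$ and $d$,
$$
\kappa_1\ge\frac{\min\{\theta,(1-\theta)/2\}}{\sqrt2},\qquad \kappa_2\ge\frac{\min\{\theta,(1-\theta)/4\}}{\sqrt2}.
$$
For example, $\lambda=1$ gives $G\ge\max\{0.2\operatorname{dist},\,0.1\operatorname{dist}^2/\alpha\}$ in every dimension and for any number of classes. The linear bound is the stronger one near $\mathcal M_\lambda$, and the quadratic bound is the stronger one far from it.

**Extremal Configurations.** Each minimum in case (i) compares two ways of leaving $\mathcal M_\lambda$. For small $\lambda$, the cheapest way is to shrink the features. For larger $\lambda$, it is to fit $j$ classes into $j-1$ dimensions as a regular simplex.

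**The Threshold.** Linear growth holds exactly when $\lambda<1+\sqrt2$. The constant $\kappa_2$ tends to zero from both sides of the threshold. It is positive at the threshold itself because the set of minimizers is larger there, and includes configurations with overlapping classes.

## 4 Consequences for the Geometry-Oriented Model

In this section, $0<\lambda<1+\sqrt2$.

**Approximate Minimizers.** The excess can be computed from the features and their assigned labels. It controls how well one family of subspaces fits both domains.

**Corollary 1.** *If $Z$ is feasible and $G(Z)\le\varepsilon$, then some orthogonal resolution $P$ satisfies*
$$
\sum_i\|(I-P_i)Z_i\|_F^2\le\min\{\varepsilon^2/\kappa_1^2,\ \alpha\varepsilon/\kappa_2\}.
$$
*The columns $z$ misclassified by the rule $z\mapsto\arg\max_i|P_iz|$ have total squared length at most twice this bound.*

By zero padding, Corollary 1 holds for all sample sizes.

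**Task Learning.** The model of [2] adds a task loss to $\mathcal L_{\rm GO}$. The usual exact penalty argument [15] turns $\kappa_1$ into the exact tolerance to such a term.

**Corollary 2.** *Let $f$ be $\beta$-Lipschitz in the Frobenius norm on the feasible set, and let $Z$ minimize $f+\mathcal L_{\rm GO}$ there.*

**(i)** *If $\beta<\lambda_{\rm DB}\kappa_1$, then $Z\in\mathcal M_\lambda$. For every $\beta>\lambda_{\rm DB}\kappa_1$, this fails for some $f$.*

**(ii)** *For every $\beta$, we have $\operatorname{dist}(Z)\le\alpha\beta/(\lambda_{\rm DB}\kappa_2)$.*

Thus a task loss below the stated size leaves the domains exactly aligned and the classes exactly orthogonal.

**Choice of the Weight.** In each minimum of Theorem 3(i), one term increases with $\lambda$ and the other decreases. Equating them shows that $\kappa_1$ and $\kappa_2$ are maximized over $(0,1+\sqrt2)$ at, respectively,
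$$
\lambda_1=\frac{(2+\sqrt2)B_j}{1+\sqrt2B_j}\qquad\text{and}\qquad\lambda_2=\frac{(1+\sqrt2)C_j}{1+C_j}.
$$

## 5 Numerical Values

The table evaluates these formulas. The values $12$, $31$, $65$ and $345$ are the class numbers of the benchmarks in [2].

| $j$ | 2 | 3 | 12 | 31 | 65 | 345 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $B_j$ | 0.541 | 0.489 | 0.410 | 0.387 | 0.376 | 0.363 | 0.354 |
| $C_j$ | 0.707 | 0.532 | 0.344 | 0.302 | 0.284 | 0.264 | 0.250 |
| $\lambda_1$ | 1.05 | 0.99 | 0.89 | 0.85 | 0.84 | 0.82 | 0.80 |
| $\lambda_2$ | 1.00 | 0.84 | 0.62 | 0.56 | 0.53 | 0.50 | 0.48 |

The weight $\lambda_1$ always lies between $0.80$ and $1.05$. This is consistent with the empirical preference for $\lambda\approx1$ reported in [2], although Theorem 3 concerns geometry and not test accuracy.

## 6 Conclusion

We have determined the optimal linear and quadratic remainder terms in the co-regularization theorem, for every positive weight, number of classes and dimension. In the balance range, near-optimal features are close to aligned domains with orthogonal classes, with constants that stay bounded as the problem grows.

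As in the analysis of [2], the features are free variables and the labels are given. A minimizer may assign the zero subspace to a class, and the objective alone does not prevent this. We have not treated $\lambda=0$, and we claim optimality of the constants only when each class has at least $d$ samples in each domain.

## Appendix A: Preliminaries

By homogeneity we take $\alpha=1$. We use standard facts of matrix analysis [16]: duality of the nuclear and spectral norms, eigenvalue interlacing and monotonicity, and concavity of $\operatorname{tr}\sqrt{\cdot}$, of $\log\det$ and of the Schur complement.

Let $X=[X_1,\dots,X_k]$ be a $d\times n$ contraction, with empty blocks allowed. Put
$$\delta(X)=\|X\|_*-N(X).$$

**(A1)** The quantities $D,E,N,\delta,\Delta$ depend only on the matrices $X_iX_i^\top$. We may therefore add or delete zero columns. We may also multiply each block on the right by an orthogonal matrix, so that its columns become mutually orthogonal. Then $\|X_i\|_*$ is the sum of the column lengths.

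**(A2)** By duality, $N(X)=\max\langle X,Y\rangle$, where $Y$ ranges over contractions of the same shape whose blocks have mutually orthogonal column spaces. Hence $\delta\ge0$ and $|N(X)-N(X')|\le\|X-X'\|_*$. Deleting a column does not increase $N$. If $n\le d$, then $\delta(X)=0$, since we can take for $Y$ a polar factor of $X$ with orthonormal columns.

**(A3)** If $n\ge d$, write $X=RV$ with $R=(XX^\top)^{1/2}$ and $VV^\top=I$. Then $I-R$ is positive semidefinite with trace $E=E(X)$, so $R\succeq(1-E)I$. By (A2), $N(X)\ge N(V)-E$. Therefore
$$
\delta(X)\le\delta(V),\qquad \Delta(X)^2=\|I-R\|_F^2+2\delta(X)\le E^2+2\delta(X). \tag{2}
$$
Put $Q_i=(V_iV_i^\top)^{1/2}$ and $\Gamma=\sum_iQ_i-I$. Since $Q_i\succeq Q_i^2$, we have $\Gamma\succeq0$. Also $\operatorname{tr}\Gamma=D(V)$ and $\|X_i\|_*=\|RQ_i\|_*\ge\operatorname{tr}(RQ_i)$. Thus
$$
D(X)\ge\operatorname{tr}(R\Gamma)\ge(1-E)D(V). \tag{3}
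$$

**(A4)** For integers $m\ge2$, direct calculation gives
$$
\gamma_m:=1-a_m=\frac1{1+\sqrt{1-1/m}},\qquad B_m=\gamma_m\sqrt{\frac{1+m^{-1/2}}2}.
$$
So $\gamma_m$, $B_m$ and $C_m=B_m/\ell_m$ decrease with $m$. We will use $\ell_m<\sqrt2$, $B_2^2=1-1/\sqrt2$, $C_2=1/\sqrt2$ and $C_3<0.54$.

## Appendix B: Proof of Theorem 2

### B.1 Matrices with orthonormal rows

**Lemma 2.** *Let $V=[V_1,\dots,V_k]$ satisfy $VV^\top=I_d$. Then*

**(i)** $\ 2\delta(V)\le D(V)/C_j$ *and* $2\delta(V)\le D(V)^2/B_j^2$;

**(ii)** *if $D(V)<1$, then* $\delta(V)\le\big(D(V)/(1-D(V))\big)^2$.

*Proof of (i).* Assume first that $d\ge2$ or $k=2$. We use induction on the number $n\ge d$ of columns. For $n=d$, we have $\delta=0$.

Let $n>d$, and make the columns within each block orthogonal. Let $v$ be a shortest column, say in block 1. Put $q=|v|$ and $p=\sqrt{1-q^2}$. If $q=0$, delete $v$ and apply the induction hypothesis. Otherwise put $x=v/q$.

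We claim that
$$
p^2\ge1-d/n\qquad\text{and}\qquad p^2\ge1/k. \tag{4}
$$
The first bound follows from $nq^2\le\|V\|_F^2=d$. For the second, take a unit vector $\xi\in\ker V$. One of its blocks has $|\xi_i|^2\ge1/k$. From $V^\top V\preceq I-\xi\xi^\top$ we get $V_i^\top V_i\preceq I-\xi_i\xi_i^\top$. So the diagonal matrix $V_i^\top V_i$ has a diagonal entry at most $1-1/k$.

*Removing a column.* Let $V^-$ be $V$ without $v$. Then $V^-(V^-)^\top=I-vv^\top=L^2$, where $L=I-(1-p)xx^\top$. The matrix $V'=L^{-1}V^-$ has orthonormal rows, and $\|V'-V^-\|_*=\|(I-L)V'\|_*=1-p$. By (A2),
$$
2\delta(V)\le2\delta(V')+\ell^2,\qquad\text{where } \ell=\sqrt{2(1-p)}. \tag{5}
$$

*The decrease of $D$.* We have
$$
(V_i')^\top V_i'=(V_i^-)^\top V_i^-+w_iw_i^\top,\qquad w_i=\frac qp(V_i^-)^\top x .
$$
Here $w_1=0$ and $\sum_i|w_i|^2=q^2$. All eigenvalues of $(V_i^-)^\top V_i^-$ are at least $q^2$. By interlacing, adding $w_iw_i^\top$ moves them across non-overlapping intervals in $[q^2,\infty)$ of total length $|w_i|^2$. The derivative of the square root is decreasing, so
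$$
\|V_i'\|_*-\|V_i^-\|_*\le\sqrt{q^2+|w_i|^2}-q .
$$
Let $m=\min\{k,n\}$. At most $m-1$ of the $w_i$ are nonzero. By concavity, these increases sum to at most
$$(m-1)\Big(\sqrt{q^2+q^2/(m-1)}-q\Big)=a_mq .$$
Deleting $v$ lowered $\sum_i\|V_i\|_*$ by $q$. Hence
$$
D(V)-D(V')\ge\gamma_mq=\gamma_m\sqrt{\frac{1+p}2}\;\ell. \tag{6}
$$

*Comparison with the simplex.* By (4), $p\ge j^{-1/2}$, so $\ell\le\ell_j$. We claim that $\gamma_m\sqrt{(1+p)/2}\ge B_j$. If $j=k$, this follows from $m\le k$ and (A4).

Otherwise $j=d+1$ and $d\ge2$. For $t\in[0,1]$, put
$$r(t)=\sqrt{1-(1-t^2)/d},\qquad g(t)=\frac{\sqrt{(1+t)/2}}{1+r(t)} .$$
Since $r(t)\ge t$ and $d\ge2$,
$$
(\log g)'(t)=\frac1{2(1+t)}-\frac{t}{d\,r(t)(1+r(t))}\ge0 .
$$
Let $t_n=\sqrt{1-d/n}$. Then $p\ge t_n\ge j^{-1/2}$ and $1/(1+r(t_n))=\gamma_n\le\gamma_m$. Therefore
$$\gamma_m\sqrt{(1+p)/2}\ge g(t_n)\ge g(j^{-1/2})=B_j ,$$
which proves the claim.

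Now (6) gives $D(V)\ge D(V')+B_j\ell$. We also have $\ell^2\le\ell_j\ell=B_j\ell/C_j$ and
$$\big(D(V')/B_j\big)^2+\ell^2\le\big(D(V')/B_j+\ell\big)^2 .$$
Together with (5), these complete the induction for both inequalities.

*The case $d=1$, $k\ge3$.* Here $j=2$. Put $q_i=\|V_i\|_F$ and $q=\max_iq_i$, so that $\delta=1-q$ and $D=\sum_iq_i-1$.

If $q\ge1/\sqrt2$, merge all blocks except a largest one. This preserves $\delta$ and does not increase $D$, so the case $k=2$ applies.

If $q<1/\sqrt2$, then $\sum_iq_i^2=1$ gives $D\ge1/q-1\ge\sqrt2(1-q)=2C_2\delta$. Moreover $2\delta\ge\ell_2^2$, so $D\ge C_2\ell_2\sqrt{2\delta}=B_2\sqrt{2\delta}$.

*Proof of (ii).* We may assume that $n>d$ and that the columns within each block are orthogonal. Denote the column lengths by $q_e$. Among the $n-d$ shortest columns, let $t$ be the largest length, $c$ the sum of the lengths, and $b$ the sum of their squares. Then $b\le tc\le c^2$.

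The other $d$ columns form a square contraction $V^\circ$. By (A2),
$$N(V)\ge N(V^\circ)=\|V^\circ\|_*\ge\|V^\circ\|_F^2=d-b .$$
Thus $\delta(V)\le c^2$.

The columns of $V^\circ$ satisfy $q_e-q_e^2\ge\frac t{1+t}(1-q_e^2)$, and their values $1-q_e^2$ sum to $b$. Hence
$$
D(V)=\sum_e(q_e-q_e^2)\ge c-b+\frac{tb}{1+t}\ge\frac c{1+t}\ge\frac c{1+c}.
$$
So $c\le D(V)/(1-D(V))$. ∎

### B.2 Proof of Theorem 2(i)

Put $C=C_j$. The claim is equivalent to $\Psi(X)\ge0$, where
$$
\begin{aligned}
\Psi(X)&=D(X)+C\big(\|X\|_*-\|X\|_F^2\big)-2C\delta(X)\\
&=\sum_i\|X_i\|_*+2CN(X)-(1+C)\|X\|_*-C\|X\|_F^2 .
\end{aligned} \tag{7}
$$
If $n\le d$, then $\delta=0$, and the first line shows that $\Psi\ge0$. If $n>d$, write $X=RV$ as in (A3).

**The case $j=2$.** Either $d=1$, or $k=2$ and $Q_1^2+Q_2^2=I$. In both cases the $Q_i$ commute. Choose an orthonormal basis $(x_l)$ with $Q_ix_l=q_{il}x_l$, and put $\rho_l=x_l^\top Rx_l\ge0$.

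Assign each $x_l$ to a class $i$ that maximizes $q_{il}$. This defines an orthogonal resolution $P$, and $\|P_iX_i\|_*\ge\operatorname{tr}(P_iRQ_i)$. Apply Lemma 2(i) to each unit row $(q_{1l},\dots,q_{kl})$, and then use (3):
$$
2C_2\delta(X)\le2C_2\sum_l\rho_l\big(1-\max_iq_{il}\big)\le\sum_l\rho_l\Big(\sum_iq_{il}-1\Big)=\operatorname{tr}(R\Gamma)\le D(X).
$$
Hence $\Psi\ge0$.

**The case $j\ge3$.** Keep $C=C_j<0.54$ fixed. We prove $\Psi\ge0$ by induction on $n$, simultaneously for all row numbers $d$ with $\min\{k,d+1\}\le j$. By (A4), Lemma 2(i) holds with this $C$ for all these $d$. The cases $d=0$ and $n\le d$ are clear.

Let $n>d\ge1$. First make the columns within each block of $X$ orthogonal, and then write $X=RV$. Let $v_e$ be the columns of $V$, and put $q_e=|v_e|$ and $s_e=|Rv_e|$. Then $s_e\le q_e\le1$ and $\sum_i\|X_i\|_*=\sum_es_e$.

*Case 1: $q_e+Cs_e\ge1$ for every $e$.* We have $\|X\|_*=\langle X,V\rangle\le\sum_es_eq_e$. Therefore
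$$
\begin{aligned}
D(X)+C\big(\|X\|_*-\|X\|_F^2\big)&\ge\sum_e\big[s_e-(1-C)s_eq_e-Cs_e^2\big]\\
&=\sum_e\big[q_e-q_e^2+(q_e-s_e)(q_e+Cs_e-1)\big]\\
&\ge\sum_eq_e-d\ \ge\ D(V).
\end{aligned}
$$
The last step bounds each $\|V_i\|_*$ by the sum of its column lengths. By Lemma 2(i) and (2), $D(V)\ge2C\delta(V)\ge2C\delta(X)$. So $\Psi(X)\ge0$.

*Case 2: some column $v$ of $V$ has $q+Cs<1$, where $q=|v|$ and $s=|Rv|$.* Let $X^-$ and $V^-$ be the matrices without this column. If $s=0$, then $\Psi(X)=\Psi(X^-)\ge0$. Otherwise put
$$x=v/q,\qquad p=\sqrt{1-q^2},\qquad \rho=x^\top Rx .$$
Since $0\le\rho\le|Rx|=s/q$, we have
$$s-Cs^2\ge sq\ge\rho q^2 .$$

*Case 2a: $p\ge C$.* With $L=I-(1-p)xx^\top$, we have $X^-(X^-)^\top=RL^2R$. Hence
$$\|X^-\|_*=\|RL\|_*\ge\operatorname{tr}(RL)=\|X\|_*-(1-p)\rho .$$
The second line of (7) and $N(X)\ge N(X^-)$ give
$$
\Psi(X)-\Psi(X^-)\ge s-Cs^2-(1+C)(1-p)\rho\ge\rho(1-p)(p-C)\ge0 .
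$$
The induction hypothesis gives $\Psi(X)\ge0$.

*Case 2b: $p<C$.* Put $\Pi=I-xx^\top$ and $X'=\Pi X^-$. We regard $X'$ as a contraction with $d-1$ rows by choosing an orthonormal basis of $x^\perp$. Three estimates are needed.

First, take a maximizer for $X'$ in (A2). Its columns lie in $x^\perp$, so inserting $x$ at the deleted position gives an admissible matrix for $X$. Thus
$$N(X)\ge N(X')+x^\top Rv=N(X')+q\rho .$$

Second, since $\Pi v=0$,
$$\|X'\|_*\ge\langle X',\Pi V^-\rangle=\langle X,\Pi V\rangle=\operatorname{tr}(\Pi R)=\|X\|_*-\rho .$$

Third, put $b=\|X^-\|_F^2-\|X'\|_F^2$. Then $0\le b\le x^\top R^2x\le\rho$. Corresponding singular values $\tau$ of $X_i^-$ and $\tau'$ of $\Pi X_i^-$ satisfy $\tau'\le\tau\le1$. So $\tau-\tau'\ge(\tau^2-\tau'^2)/2$, and summing gives
$$\sum_i\|X_i\|_*-\sum_i\|X_i'\|_*\ge s+b/2 .$$

Substituting the three estimates in (7), we obtain
$$
\begin{aligned}
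\Psi(X)-\Psi(X')&\ge s-Cs^2+\big(\tfrac12-C\big)b+2Cq\rho-(1+C)\rho\\
&\ge\rho\Big[q^2+2Cq-1-C-\max\{C-\tfrac12,\,0\}\Big].
\end{aligned}
$$
Here $q^2>1-C^2$ and $C<0.54$, so $q>0.84$. The bracket is at least
$$C(2q-1-C)-\max\{C-\tfrac12,0\}\ge0.14\,C-\max\{C-\tfrac12,0\}\ge0 .$$
The matrix $X'$ has $n-1$ columns, so $\Psi(X)\ge\Psi(X')\ge0$. ∎

### B.3 Proof of Theorem 2(ii)

By (A1), we may assume $n\ge d$. Write $D,E,\Delta$ for the values at $X$, and put $u=D/B_j$ and $\omega=\sqrt2E+u$. Since $D/C_j=\ell_ju$, part (i) gives
$$\Delta^2\le E+\sqrt2u\le\sqrt2\,\omega .$$
If $\omega\ge\sqrt2$, this proves $\Delta\le\omega$.

Otherwise $E<1$ and $\nu:=u/(1-E)<\sqrt2$. By (3), $D(V)/B_j\le\nu$. Hence (2) and Lemma 2(i) give $\Delta^2\le E^2+\nu^2$. Average the two bounds on $\Delta^2$ with weights $E$ and $1-E$:
$$
\begin{aligned}
\Delta^2&\le E\big(E+\sqrt2(1-E)\nu\big)+(1-E)(E^2+\nu^2)\\
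&=\omega^2-E^3-E(1-E)\nu(\sqrt2-\nu)\ \le\ \omega^2 .
\end{aligned}
$$
This proves (ii). ∎

### B.4 Equality for the simplex

Let $V=V^\triangle$, and let $\xi$ be the unit vector that spans its kernel. Since $V^\top V=I-\xi\xi^\top$, the columns within each block are orthogonal. So $E(V)=0$ and
$$D(V)=j\sqrt{1-1/j}+(d+1-j)-d=a_j .$$

Let $Y$ be admissible in (A2). The ranks of its blocks sum to at most $d$, and it has $d+1$ columns. Hence $Ye=0$ for some unit vector $e$ supported on one block. Each block contains at most one nonzero entry of $\xi$, so $|\xi^\top e|\le j^{-1/2}$. Therefore
$$
\langle V,Y\rangle\le\|V(I-ee^\top)\|_*=d-1+\sqrt{1-|Ve|^2}=d-1+|\xi^\top e|\le d-1+j^{-1/2}.
$$
Thus $\Delta(V)\ge\ell_j$. Part (i) gives the reverse inequality. ∎

## Appendix C: Proof of Lemma 1

Put $S=AA^\top$ and $T=A'A'^\top$. Then
$$J(A,A')=2\operatorname{tr}\sqrt{(S+T)/2}-\operatorname{tr}\sqrt S-\operatorname{tr}\sqrt T .$$
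For positive definite $M$ and $M'$, let
$$\Lambda(M,M')=2\log\det\frac{M+M'}2-\log\det M-\log\det M' .$$
This is nonnegative by concavity of $\log\det$. The identity $\sqrt y=\frac1\pi\int_0^\infty\log(1+y/t^2)\,dt$ gives
$$
J(A,A')=\frac1\pi\int_0^\infty\Lambda\big(I+S/t^2,\ I+T/t^2\big)\,dt\ge0 .
$$

Let $M_{11}$ be a leading principal block of $M$. The difference $\log\det M-\log\det M_{11}$ is the log-determinant of a Schur complement. It is concave in $M$, because the Schur complement is matrix concave and $\log\det$ is increasing and concave. Hence $\Lambda(M,M')\ge\Lambda(M_{11},M'_{11})$. So deleting the same rows of $A$ and $A'$ does not increase $J$.

Finally, the matrix
$$U=\begin{bmatrix}K\\(I-K^\top K)^{1/2}\end{bmatrix}$$
satisfies $U^\top U=I$, so $J(UA,UA')=J(A,A')$. Deleting the lower rows leaves $KA$ and $KA'$. ∎

## Appendix D: Proof of Theorem 3

Let $X=Z/\sqrt2=RV$ as in (A3). The symbols $D,E,N,\delta,\Delta$ refer to $X$.

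Suppose that $A$ has $d$ rows and at least $d$ columns, and that $M\succeq0$. The solutions of $YY^\top=M$ of the same shape as $A$ are $Y=M^{1/2}O$ with $OO^\top=I$. This gives the Procrustes formula
$$
\min_{YY^\top=M}\|A-Y\|_F^2=\|A\|_F^2+\operatorname{tr}M-2\|M^{1/2}A\|_* . \tag{8}
$$
For a resolution $H$, put $J_H=\sum_iJ(H_i^{1/2}Z_i^s,H_i^{1/2}Z_i^t)$. Lemma 1 gives $0\le J_H\le J$. Summing (8) over all classes and both domains, we obtain
$$
\frac12\min_{Y\in\mathcal M(H)}\|Z-Y\|_F^2=\|X\|_F^2+d-2\sum_i\|H_i^{1/2}X_i\|_*+J_H. \tag{9}
$$

On $\mathcal M(H)$ we have $J=E=0$ and $D=\sum_i\operatorname{tr}H_i^{1/2}-d$. So (1) shows that $G=0$ on $\mathcal M_\lambda$. Once $\kappa_2>0$ is proved, it follows that $\mathcal M_\lambda$ is the set of minimizers.

In the examples below, blocks are padded with zero columns, and unspecified blocks are zero.

### D.1 Case (i): the quadratic bound

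By (1),
$$
G=\lambda J+\sqrt2(1-\theta)D+\sqrt2\,\theta E. \tag{10}
$$
Let $P$ be an orthogonal resolution that attains $N$. By (9),
$$
\tfrac12\operatorname{dist}^2\le\Delta^2+J_P. \tag{11}
$$
Theorem 2(i) now gives $\operatorname{dist}^2\le2J+2D/C_j+2E$. Comparing coefficients with (10),
$$
G\ge\min\Big\{\frac\lambda2,\ \frac{(1-\theta)C_j}{\sqrt2},\ \frac\theta{\sqrt2}\Big\}\operatorname{dist}^2 .
$$
The first term can be dropped, because $\theta/\sqrt2=\lambda/(2+\sqrt2)<\lambda/2$.

### D.2 Case (i): the linear bound

Put $u=D/B_j$ and $\omega=\sqrt2E+u$. We prove that
$$
\operatorname{dist}/\sqrt2\le\omega+(1+\sqrt2)J. \tag{12}
$$
This is the same as $\operatorname{dist}\le(2+\sqrt2)J+\sqrt2D/B_j+2E$. Comparison with (10) then gives $G\ge\min\{\theta/\sqrt2,(1-\theta)B_j\}\operatorname{dist}$.

If $2(1+\sqrt2)\omega\ge1$, then (11) and Theorem 2(ii) give
$$\tfrac12\operatorname{dist}^2\le\omega^2+J\le\big(\omega+(1+\sqrt2)J\big)^2 .$$
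So assume $\omega<(\sqrt2-1)/2$. We bound $\delta$ and $J_P$ to second order.

*Bound for $\delta$.* Since $B_j\le B_2<1/\sqrt2$, we have $E+D\le\omega/\sqrt2<0.15$. By (3), $D(V)\le D/(1-E)<1$. Then (2) and Lemma 2(ii) give
$$
\delta\le\Big(\frac D{1-E-D}\Big)^2\le\frac{B_2^2u^2}{0.85^2}\le0.41\,u^2 .
$$
As $u<1$, it follows that
$$
2\delta+\delta^2\le u^2. \tag{13}
$$

*Bound for $J_P$.* Define the positive semidefinite contractions
$$
S=\sum_i\big(P_iZ_i^s(Z_i^s)^\top P_i\big)^{1/2},\qquad T=\sum_i\big(P_iZ_i^t(Z_i^t)^\top P_i\big)^{1/2}.
$$
Put $M=(S+T)/2$ and $K=(S-T)/2$. Then
$$M^2+K^2=\frac{S^2+T^2}2=\sum_iP_iX_iX_i^\top P_i .$$
Hence $\operatorname{tr}\sqrt{M^2+K^2}=N$ and $J_P=2N-2\operatorname{tr}M$. Let
$$\eta=\operatorname{tr}(I-M)=E+\delta+J_P/2 .$$
Since $I-S$ and $I-T$ are positive semidefinite, we have $M\succeq(1-\eta)I$ and
$$\|K\|_F\le\tfrac12\big(\operatorname{tr}(I-S)+\operatorname{tr}(I-T)\big)=\eta .$$
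If $\eta<1$, concavity of $\operatorname{tr}\sqrt{\cdot}$ at $M^2$ gives $J_P\le\operatorname{tr}(M^{-1}K^2)\le\eta^2/(1-\eta)$. So $J_P\le\eta^2+\eta J_P$, and this is trivially true for $\eta\ge1$ as well. Therefore
$$
J_P\le(\eta+J_P/2)^2\le(E+\delta+J)^2. \tag{14}
$$

Now combine (11), (2) and (14). The triangle inequality in $\mathbb R^3$ and (13) give
$$
\frac{\operatorname{dist}}{\sqrt2}\le\Big|\big(E,\ \sqrt{2\delta},\ E+\delta+J\big)\Big|\le\sqrt2E+\sqrt{2\delta+\delta^2}+J\le\omega+J .
$$
This proves (12).

### D.3 Case (i): optimality

*Zero features.* For $Z=0$, we have $G=\sqrt2\,\theta d$ and $\operatorname{dist}^2=2d$. So $\kappa_2\le\theta/\sqrt2$.

*One shortened direction.* Take $Z_1^s=I$ and $Z_1^t=\operatorname{diag}(1-\varepsilon,1,\dots,1)$. For $Y\in\mathcal M_\lambda$, the first row of $Y^t$ is a unit vector, so $\operatorname{dist}\ge\varepsilon$. Also
$$
G=\lambda\Big(\varepsilon+\sqrt{1+(1-\varepsilon)^2}-\sqrt2\Big)=\frac{\theta}{\sqrt2}\,\varepsilon+O(\varepsilon^2).
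$$
Letting $\varepsilon\downarrow0$ gives $\kappa_1\le\theta/\sqrt2$.

*The simplex.* Take $Z_i^s=Z_i^t=V_i^\triangle$ for all $i$. This is possible because no block of $V^\triangle$ has more than $d$ columns. Then $E=J=0$ and $D=a_j$, so $G=\sqrt2(1-\theta)a_j$. By (9) and Theorem 2, $\operatorname{dist}=\sqrt2\,\ell_j$. Hence $\kappa_1\le(1-\theta)B_j$ and $\kappa_2\le(1-\theta)C_j/\sqrt2$.

This completes case (i).

### D.4 Case (ii)

Here $G=\lambda J+\sqrt2E$. Take $H_i=V_iV_i^\top$. Then
$$\|H_i^{1/2}X_i\|_*=\|V_i^\top X_i\|_*\ge\langle V_i,X_i\rangle ,$$
and the right-hand sides sum to $\|X\|_*$. By (9),
$$\tfrac12\operatorname{dist}^2\le\|I-R\|_F^2+J\le E+J\le G/\sqrt2 .$$
Equality holds at $Z=0$. So $\kappa_2=1/\sqrt2$.

For the linear constant, put $\phi=\pi/4+\varepsilon$. Take $Z_1^s=Z_2^t=(\cos\phi)I$ and $Z_2^s=Z_1^t=(\sin\phi)I$. Then $E=0$ and $J=2\sqrt2\,d(1-\cos\varepsilon)$, so $G=O(\varepsilon^2)$. Every $Y\in\mathcal M_\lambda$ has $\|Y_1^s\|_F=\|Y_1^t\|_F$. Hence
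$$\operatorname{dist}\ge\frac{\big|\|Z_1^s\|_F-\|Z_1^t\|_F\big|}{\sqrt2}=\sqrt d\,|\sin\varepsilon| .$$
Thus $\kappa_1=0$.

### D.5 Case (iii)

Put $W=\sqrt k\,d-\sum_i\|X_i\|_*=(\sqrt k-1)d-D+E$. By (1),
$$
G=\lambda J+\sqrt2(\theta-1)W+\sqrt2E\ge\frac{\theta-1}{\sqrt2}(J+2W).
$$
By (9) with $H_i=I/k$,
$$
\tfrac12\operatorname{dist}^2=\frac{J+2W}{\sqrt k}-\big(d-\|X\|_F^2\big)\le\frac{J+2W}{\sqrt k}.
$$
Together these give $G\ge(\theta-1)\sqrt{k/8}\,\operatorname{dist}^2$.

Both inequalities are equalities on every $\mathcal M(H)$, where $J=E=0$ and $\|X\|_F^2=d$. Take $H_i=h_iI$, where $h$ is a nonuniform probability vector that tends to the uniform one. The distance is then positive and tends to zero. Hence $\kappa_2=(\theta-1)\sqrt{k/8}$ and $\kappa_1=0$. ∎

## Appendix E: Proofs of the Corollaries

Let $Y$ be a point of $\mathcal M_\lambda$ nearest to $Z$. Then $Y\in\mathcal M(P)$ for some orthogonal resolution $P$.

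*Corollary 1.* Since $(I-P_i)Y_i=0$, we have $\sum_i\|(I-P_i)Z_i\|_F^2\le\operatorname{dist}(Z)^2$. Theorem 3 gives the stated bound. If a column $z$ of class $i$ is misclassified, then $|P_iz|\le|P_lz|\le|(I-P_i)z|$ for some $l\ne i$. So $|z|^2\le2|(I-P_i)z|^2$. ∎

*Corollary 2.* Minimality of $Z$ gives
$$\lambda_{\rm DB}G(Z)\le f(Y)-f(Z)\le\beta\operatorname{dist}(Z).$$
The two bounds of Theorem 3 yield the first assertion of (i), and (ii).

If $\beta>\lambda_{\rm DB}\kappa_1$, take $f=-\beta\operatorname{dist}$. By optimality of $\kappa_1$, the function $\lambda_{\rm DB}G+f$ is negative at some feasible point. It vanishes on $\mathcal M_\lambda$, so no minimizer lies in $\mathcal M_\lambda$. ∎
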